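\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}

\title{A Short Proof of the Viability Conditions for\\ Monopoly Paris Metro Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A provider of a congestible digital service can divide its capacity into isolated classes and sell them at different prices, a scheme known as Paris Metro Pricing (PMP). Chau, Wang and Chiu gave conditions under which this raises social welfare and the profit of a monopoly provider. We give a shorter proof of their result, in which one identity treats welfare and profit together for any number of classes. The proof does not need their ``monotone preference'' ordering of the classes. Suppose that all classes are in use at a common price, and that congestion in each class has a positive two-sided derivative at the current usage. Then some pairwise distinct prices, in an order chosen by the provider, strictly increase both welfare and profit.
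\end{abstract}

\section{Introduction}\label{sec:intro}

The capacity behind a cloud platform or an access network is easily divided into isolated service classes. Under Paris Metro Pricing (PMP), the provider posts a price for each class and promises nothing about performance. Users who mind congestion most then choose the expensive classes, which are less crowded because they are expensive.

Whether this improves on a single class depends on how congestion responds to usage and capacity. Chau, Wang and Chiu \cite{CWC14} treated the question for a general congestion function. Their main result, for a monopoly provider, has two parts:
\begin{enumerate}
\item Splitting a service at an unchanged price weakly raises welfare and profit if congestion never grows when usage and capacity are scaled down together. It weakly lowers both if congestion never falls under such scaling.
\item If the classes satisfy a condition called \emph{monotone preference}, then some differentiated prices give strictly more welfare than an identical price, and some give strictly more profit.
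\end{enumerate}

This article proves both parts from the definitions. As in \cite{CWC14}, we consider equilibria in which every class is used. The first part reduces to one application of the pigeonhole principle. For the second, we observe that, as long as the same users are served, welfare and profit both have the form
\[
\text{constant}\;-\;\text{constant}\times\text{total congestion}\;+\;\text{positively weighted congestion gaps}.
\]
The gaps between consecutive classes vanish under identical pricing. We open them by moving a few users between classes. The opposite move opens the same gaps, to first order, if the classes are ranked in reverse. At least one of the two moves does not increase total congestion to first order, and that move raises both objectives.

This one argument replaces two separate calculations of total derivatives, the solution of a linear system for the price changes, the two cases of monotone preference, and an induction on the number of classes. It needs only a positive two-sided derivative of congestion in each class, together with the freedom, also taken in \cite{CWC14}, to decide which classes cost more. It gives a single vector of pairwise distinct prices that improves both objectives.

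\medskip
{\bf Outline}: Sec.~\ref{sec:relate} reviews earlier work and Sec.~\ref{sec:model} sets up the model. The results are stated in Sec.~\ref{sec:res} and discussed in Sec.~\ref{sec:disc}. The Appendix contains the proofs of the theorems.

\section{Background and Related Work}\label{sec:relate}

Odlyzko \cite{Odlyzko} proposed PMP for the Internet. Earlier, Chander and Leruth \cite{CL} had shown that a monopolist selling a congestible good to heterogeneous consumers gains by differentiating it. As noted in \cite{CWC14}, their analysis concerns classes of equal capacity. Gibbens, Mason and Steinberg \cite{GMS} and Jain, Mullen and Hausman \cite{JMH} found PMP beneficial for a monopolist when congestion is measured by utilization. The numerical study of Ros and Tuffin \cite{RT}, based on latency, pointed the other way.

Chau, Wang and Chiu \cite{CWC10,CWC14} reconciled these findings. Theirs is the only earlier proof we know in this generality, and we keep two of its ideas: comparing the highest participating types before and after a partition, and perturbing identical pricing with that type held fixed. For two classes with usages $Q_i$ and marginal congestions $k_i$, both of their derivative calculations end at the quantity $Q_1k_1-Q_2k_2$. They rank the classes by usage and then invoke monotone preference, which requires the $k_i$ to be ordered like the $Q_i$, or oppositely. For two classes, our choice of ranking amounts to using the sign of $Q_1k_1-Q_2k_2$ itself.

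Two further tools are standard. Summing revenue over increments of quality comes from the theory of screening and nonlinear pricing \cite{MR,Myerson,Wilson}. Zou, Ma, Wang and Xu \cite{ZMWX} use its continuous form to find optimal service menus when congestion depends only on utilization. Choosing usages first and recovering prices afterwards is done, for example, by Bodas and Manjunath \cite{BM} for two parallel queues. Our contribution is to combine these tools with the reversal of the ranking, so that one computation covers both objectives and any number of classes.

\section{Model and Notations}\label{sec:model}

We use the model of \cite{CWC14}.

\subsection{Utility and Service Classes}

There is a unit mass of infinitesimal users. Their types $\theta$ have distribution function $F$, with a density $f$ that is positive on $[0,\bar\theta]$ and zero elsewhere. Hence $F$ has a continuous inverse $F^{-1}:[0,1]\to[0,\bar\theta]$. Class $i\in\{1,\dots,m\}$ has capacity $C_i>0$, price $p_i\ge0$ and usage $Q_i$. A user of type $\theta$ obtains
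\[
U_\theta(i)\triangleq V-p_i-\theta K(Q_i,C_i)
\]
in class $i$, where $V$ is the value of the service, and obtains zero by opting out.

\subsection{Congestion Functions}

The congestion function $K(Q,C)$ is defined when $Q/C$ lies in a fixed interval beginning at $0$, such as $[0,1]$, $[0,1)$ or $[0,\infty)$. It is nondecreasing in $Q$ and positive for $Q>0$. Two standard choices are utilization, $K_{\sf utl}=Q/C$, and latency, $K_{\sf lat}=1/(C-Q)$.

Following \cite{CWC14}, call $K$ \emph{partition-preferred} if $K(\alpha Q,\alpha C)\le K(Q,C)$ for all $(Q,C)$ and all $0<\alpha<1$. Call it \emph{multiplexing-preferred} if the reverse inequality always holds.

\subsection{Equilibrium, Social Welfare and Provider Profit}

Number the classes from most to least expensive, breaking ties arbitrarily. Write
\[
K_i\triangleq K(Q_i,C_i),\qquad K_0\triangleq0,\qquad d_i\triangleq K_i-K_{i-1}.
\]
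Class $i$ serves the types between two cut-offs $\theta_{i+1}$ and $\theta_i$, and types above $\theta_1$ opt out.

\begin{definition}[Equilibrium]\label{def:equ}
Nonnegative prices $\bp=(p_i)_{i=1}^m$ and cut-offs $(\theta_i)_{i=1}^m$ form an equilibrium if:
\begin{enumerate}
\item[({\sf c.1})] $\theta_1>\dots>\theta_m>\theta_{m+1}=0$, and $Q_i=F(\theta_i)-F(\theta_{i+1})>0$ for every $i$;
\item[({\sf c.2})] $K_1\le\dots\le K_m$;
\item[({\sf c.3})] $p_i=V-\sum_{j\le i}\theta_jd_j$ for every $i$.
\end{enumerate}
\end{definition}

This is \cite[Definition 3.1]{CWC14} with the indifference equations summed.\footnote{There, $Q_i>0$ follows from the strict order of the cut-offs and the normalization $Q_i\le C_i$, $\sum_iC_i=1$, which gives $F(\theta_2)<1$.} Social welfare and provider profit are
\[
S(\bp)\triangleq\sum_{i=1}^m\int_{\theta_{i+1}}^{\theta_i}(V-\theta K_i)f(\theta)\dd\theta,
\qquad
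\pi(\bp)\triangleq\sum_{i=1}^mp_iQ_i .
\]
For an undivided service we write $S(p)$ and $\pi(p)$. Our proofs compare explicit equilibria and do not use uniqueness. To justify the notation, Sec.~\ref{sec:unique} checks that prices determine $S$ and $\pi$.

Under an identical price $p$, condition ({\sf c.3}) says that all classes share one congestion level $\kappa$, and that $\theta_1\kappa=V-p>0$. Therefore, for any number of classes,
\begin{equation}\label{eqn:flat}
S=\int_0^{\theta_1}\Big(V-(V-p)\frac{\theta}{\theta_1}\Big)f(\theta)\dd\theta,
\qquad
\pi=pF(\theta_1).
\end{equation}

\section{Monopoly Case}\label{sec:res}

\subsection{Viability of Service Partitioning}

We begin with a split that leaves the price unchanged. The following is \cite[Theorem 4.1 and Corollary 4.2]{CWC14}.

\begin{theorem}\label{thm:part}
Let $C=C_1+\dots+C_m$ with $m\ge2$. Consider an equilibrium of one class of capacity $C$ at price $p$, and an equilibrium of the classes $C_1,\dots,C_m$ at the identical price $p$.
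\begin{enumerate}
\item If $K$ is partition-preferred, then $S(p,\dots,p)\ge S(p)$ and $\pi(p,\dots,p)\ge\pi(p)$.
\item If $K$ is multiplexing-preferred, then $S(p,\dots,p)\le S(p)$ and $\pi(p,\dots,p)\le\pi(p)$.
\end{enumerate}
\end{theorem}

\begin{example}
Scaling $(Q,C)$ by $\alpha$ leaves $K_{\sf utl}$ unchanged and multiplies $K_{\sf lat}$ by $1/\alpha$. Such a split is therefore neutral for utilization and cannot help for latency.
\end{example}

\subsection{Viability of Differentiated Pricing}

We now fix the capacities and let the prices differ.

\begin{theorem}\label{thm:diff}
Consider an equilibrium of $m\ge2$ classes at an identical price $p\ge0$. Suppose that each $K(\cdot,C_i)$ has a two-sided derivative $k_i>0$ at $Q_i$. Then, with the classes in the given order or in the reverse order, there is an equilibrium with prices $V>p'_1>\dots>p'_m>0$ such that
\[
S(\bp')>S(p,\dots,p)\qquad\text{and}\qquad\pi(\bp')>\pi(p,\dots,p).
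\]
\end{theorem}

A positive derivative is the first clause of monotone preference \cite[Definition 4.3]{CWC14}. The second clause, which orders the derivatives, is not needed. The conclusions in \cite{CWC14} ask for unequal prices without prescribing their order. Thus Theorem~\ref{thm:diff} contains Theorems 4.4 and 4.6 and Corollaries 4.5 and 4.7 of that article, where for profit only some two of the prices are shown to differ.

The proof rests on the identity below. Define the total congestion and the mean type below $\theta$ by
\[
L\triangleq\sum_{i=1}^mQ_iK_i,
\qquad
\mu(\theta)\triangleq\frac1{F(\theta)}\int_0^\theta xf(x)\dd x .
\]
On $(0,\bar\theta]$ the function $\mu$ is positive and continuous. It is also strictly increasing, because raising $\theta$ adds types above the current mean.

\begin{lemma}\label{lem:id}
Let $G=\pi$ and $g(\theta)=\theta$, or let $G=S$ and $g=\mu$. In either case, every equilibrium satisfies
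\begin{equation}\label{eqn:id}
G=VF(\theta_1)-g(\theta_1)L+\sum_{j=2}^m\big(g(\theta_1)-g(\theta_j)\big)F(\theta_j)\,d_j .
\end{equation}
\end{lemma}

\begin{proof}
As $K_i=d_1+\dots+d_i$, the increment $d_j$ is borne by exactly the types below $\theta_j$. They have mass $F(\theta_j)$ and mean $\mu(\theta_j)$, and by ({\sf c.3}) each receives the discount $\theta_jd_j$. Hence
\begin{equation}\label{eqn:layers}
L=\sum_{j=1}^mF(\theta_j)d_j,
\qquad
G=VF(\theta_1)-\sum_{j=1}^mg(\theta_j)F(\theta_j)d_j .
\end{equation}
Add $g(\theta_1)$ times the first equation to the second.
\end{proof}

\begin{example}
Latency need not satisfy monotone preference \cite[Example 2]{CWC14}, but Theorem~\ref{thm:diff} applies to it whenever all classes are in use. Here $k_i=\kappa^2$ for every $i$. For two classes and $p>0$, the proof gives the higher price to the larger class. This does not conflict with the numerical study in \cite[Sec.~3.4]{CWC14}, which always gives the higher price to the smaller class.
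\end{example}

Derivatives must be understood as two-sided, here and in \cite{CWC14}, because both proofs move users from one class into another. Sec.~\ref{sec:kink} shows that the conclusion can fail at a kink of $K$, and also for $K_{\sf utl}$ when a hard limit $Q_i\le C_i$ binds.

\medskip
{\bf Ramification}: For a partition-preferred $K$, applying Theorem~\ref{thm:part} and then Theorem~\ref{thm:diff} gives the viability condition of \cite{CWC14}. That route presupposes an equilibrium of the divided service at the old price. The following version does not.

\begin{corollary}\label{cor:viable}
Let $K$ be partition-preferred, and let one class of capacity $C$ be in equilibrium at price $p$ with usage $\tilde Q$. Let $C=C_1+\dots+C_m$ with $m\ge2$, and suppose that each $K(\cdot,C_i)$ has a positive two-sided derivative at $\tilde QC_i/C$. Then the $m$ classes, suitably ordered, have an equilibrium whose prices $\bp'$ are not all equal and satisfy $S(\bp')>S(p)$ and $\pi(\bp')>\pi(p)$.
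\end{corollary}

\section{Conclusion and Discussion}\label{sec:disc}

Welfare and profit gain from differentiation for the same reason. By Eqn.~\eqref{eqn:layers}, a unit of congestion confined to the types below $\theta$ costs the provider $\theta$ and costs society $\mu(\theta)$. Both rates increase with $\theta$, and identical pricing incurs the highest rate on all congestion. When every class is used and marginal congestion exists and is positive, a small transfer of users in a suitable direction moves some congestion to lower rates without adding to the total at first order.

The argument is local, and it does not identify optimal prices or capacities. It also does not address the duopoly setting that is studied numerically in \cite{CWC14}.

\begin{thebibliography}{99}

\bibitem{BM} T.~Bodas and D.~Manjunath. Revenue maximization in service systems with heterogeneous customers. arXiv:1605.07107, 2016.

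\bibitem{CL} P.~Chander and L.~Leruth. The optimal product mix for a monopolist in the presence of congestion effects: A model and some results. \emph{International Journal of Industrial Organization}, 7(4):437--449, 1989.

\bibitem{CWC10} C.-K. Chau, Q.~Wang, and D.-M. Chiu. On the viability of Paris Metro Pricing for communication and service networks. In \emph{Proc. IEEE INFOCOM}, 2010.

\bibitem{CWC14} C.-K. Chau, Q.~Wang, and D.-M. Chiu. Economic viability of Paris Metro Pricing for digital services. \emph{ACM Transactions on Internet Technology}, 14(2--3):12:1--12:21, 2014. Statement numbers refer to arXiv:1507.02132.

\bibitem{GMS} R.~Gibbens, R.~Mason, and R.~Steinberg. Internet service classes under competition. \emph{IEEE Journal on Selected Areas in Communications}, 18(12):2490--2498, 2000.

\bibitem{JMH} R.~Jain, T.~Mullen, and R.~Hausman. Analysis of Paris Metro Pricing strategy for QoS with a single service provider. In \emph{Proc. IWQoS}, 2001.

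\bibitem{MR} M.~Mussa and S.~Rosen. Monopoly and product quality. \emph{Journal of Economic Theory}, 18(2):301--317, 1978.

\bibitem{Myerson} R.~B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1):58--73, 1981.

\bibitem{Odlyzko} A.~Odlyzko. Paris Metro Pricing for the Internet. In \emph{Proc. ACM Conference on Electronic Commerce}, 1999.

\bibitem{RT} D.~Ros and B.~Tuffin. A mathematical model of the Paris Metro Pricing scheme for charging packet networks. \emph{Computer Networks}, 46(1):73--85, 2004.

\bibitem{Wilson} R.~B. Wilson. \emph{Nonlinear Pricing}. Oxford University Press, 1993.

\bibitem{ZMWX} M.~Zou, R.~T.~B. Ma, X.~Wang, and Y.~Xu. On optimal service differentiation in congested network markets. arXiv:1701.04076, 2017.

\end{thebibliography}

\section{Appendix}

Secs.~\ref{sec:pfpart} and \ref{sec:pfdiff}, with Lemma~\ref{lem:id}, make up the proof of the main result. They do not depend on the later subsections.

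\subsection{Proof for Theorem \ref{thm:part}}\label{sec:pfpart}

\begin{proof}
Let $\tilde\theta$, $\tilde Q$ and $\tilde\kappa$ be the cut-off, usage and congestion of the undivided service. Then $\theta_1\kappa=\tilde\theta\tilde\kappa=V-p>0$. For fixed $p$, both expressions in Eqn.~\eqref{eqn:flat} are nondecreasing in $\theta_1$, since the integrand is nonnegative and nondecreasing in $\theta_1$. So it suffices to compare $\theta_1$ with $\tilde\theta$.

Let $K$ be partition-preferred, put $\alpha_i=C_i/C$, and suppose that $\theta_1<\tilde\theta$. Then $\sum_iQ_i\le\tilde Q=\sum_i\alpha_i\tilde Q$, so $Q_i\le\alpha_i\tilde Q$ for some $i$. For this $i$,
\[
\kappa=K(Q_i,C_i)\le K(\alpha_i\tilde Q,\alpha_iC)\le\tilde\kappa .
\]
This gives $\theta_1\kappa<\tilde\theta\tilde\kappa$, a contradiction. Hence $\theta_1\ge\tilde\theta$. For a multiplexing-preferred $K$, reverse every inequality in this paragraph.
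\end{proof}

\subsection{Proof for Theorem \ref{thm:diff}}\label{sec:pfdiff}

\begin{proof}
We may assume $\theta_1\le\bar\theta$. Otherwise, lowering $\theta_1$ to $\bar\theta$ raises the common price and changes neither usages nor welfare. For small $\eps>0$, set
\[
Q_i(\eps)=Q_i+\frac{i-c}{k_i}\,\eps,
\qquad
\theta_j(\eps)=F^{-1}\Big(\sum_{i\ge j}Q_i(\eps)\Big),
\]
where the constant $c$ is chosen below so that total usage does not increase. Then $\theta_j(\eps)\to\theta_j$ as $\eps\to0$, and
\begin{equation}\label{eqn:gap}
K_i(\eps)=\kappa+(i-c)\eps+o(\eps),
\qquad
d_j(\eps)=\eps+o(\eps)\quad(j\ge2).
\end{equation}
So ({\sf c.1}) and ({\sf c.2}) hold, and ({\sf c.3}) defines prices $V>p_1(\eps)>\dots>p_m(\eps)$ that tend to $p$.

\medskip
{\sf Case $p>0$}: The new prices are positive for small $\eps$. Choose $c$ so that $\sum_i(i-c)/k_i=0$. Total usage and $\theta_1$ then stay fixed, and
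\[
L(\eps)-L(0)=\sum_iQ_i(\eps)\big(K_i(\eps)-\kappa\big)=\lambda\eps+o(\eps),
\qquad
\lambda\triangleq\sum_i(i-c)Q_i .
\]
At the identical price we may list the classes in reverse, each keeping its usage, and recompute $\theta_2,\dots,\theta_m$. By Eqn.~\eqref{eqn:flat}, this changes neither $S$ nor $\pi$. It replaces $i$ by $m+1-i$ and $c$ by $m+1-c$, and hence $\lambda$ by $-\lambda$. We may therefore assume $\lambda\le0$. For both $G=S$ and $G=\pi$, Eqns.~\eqref{eqn:id} and \eqref{eqn:gap} now give
\[
\lim_{\eps\downarrow0}\frac{G(\eps)-G(0)}{\eps}
=-g(\theta_1)\lambda+\sum_{j=2}^m\big(g(\theta_1)-g(\theta_j)\big)F(\theta_j)>0,
\]
because $g$ is positive and strictly increasing. Every sufficiently small $\eps>0$ thus improves both.

\medskip
{\sf Case $p=0$}: Here $V=\theta_1\kappa$, and no price may fall. Take $c=m+1$, so that $\theta_1(\eps)<\theta_1$ and all $K_i(\eps)\le\kappa-\eps/2$ for small $\eps$. Then $p_m(\eps)\ge V-\theta_1(\eps)K_m(\eps)>0$, so profit rises from zero. Each remaining user $\theta$ adds at least $\theta\eps/2$ to welfare, for a total of at least a fixed positive multiple of $\eps$. The users who leave have mass $O(\eps)$, and each had contributed $V-\theta\kappa\le(\theta_1-\theta_1(\eps))\kappa=o(1)$. Their departure costs $o(\eps)$, so welfare also rises.
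\end{proof}

\subsection{Proof for Corollary \ref{cor:viable}}

\begin{proof}
Let $\tilde\theta$ and $\tilde\kappa$ be the cut-off and congestion of the undivided service. Give class $i$ the usage $Q_i=\tilde QC_i/C$, so that $K_i\le\tilde\kappa$, and order the classes by increasing $K_i$. Put $\theta_1=\tilde\theta$ and $\theta_j=F^{-1}(\sum_{i\ge j}Q_i)$ for $j\ge2$. Condition ({\sf c.3}) gives prices $p_i\ge V-\tilde\theta K_i\ge p$. This equilibrium serves the same users as before, and none of them pays less or meets more congestion.

If $K_1<K_m$, then $p_1>p_m$ and $K_1<\tilde\kappa$. The users of class $1$ pay strictly more and meet strictly less congestion than before, which proves the claim. If $K_1=K_m$, the prices are identical and Theorem~\ref{thm:diff} applies.
\end{proof}

\subsection{Prices Determine Welfare and Profit}\label{sec:unique}

By ({\sf c.3}), $U_\theta(1)=(\theta_1-\theta)d_1$ and $U_\theta(i-1)-U_\theta(i)=(\theta-\theta_i)d_i$ for $i\ge2$. So in an equilibrium every user takes a best option.

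Consider two equilibria that charge the same price for each class, with congestion levels $K_i$ and $K'_i$, and let $A=\{i:K'_i>K_i\}$. Suppose a user $\theta>0$ chooses a class of $A$ in the second equilibrium. In the first, that user strictly prefers this class to opting out and to every class outside $A$. Hence $\sum_{i\in A}Q_i\ge\sum_{i\in A}Q'_i$. But $Q'_i>Q_i$ for every $i\in A$, so $A$ is empty. By symmetry, $K_i=K'_i$ for all $i$.

The two equilibria therefore offer the same pairs $(p_i,K_i)$. Two different pairs, or a pair and opting out, tie for at most one type. Almost every user thus pays the same price and meets the same congestion in both equilibria, or opts out of both. Hence $S$ and $\pi$ agree.

\subsection{An Example without a Two-Sided Derivative}\label{sec:kink}

Let $K(Q,C)=\max\{Q/C,\;3Q/C-2\}$ for all $Q\ge0$. Take $C_1=C_2=\frac12$, $V=4$, and $F$ uniform on $[0,1]$. The identical price $3$ gives $Q_1=Q_2=\frac12$, $\pi=3$ and $S=\frac72$. We show that no equilibrium improves either value.

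As before, we may assume $\theta_1=1-\eta$ with $\eta\ge0$. Put $x=\max\{\theta_2-\frac12,0\}$. By ({\sf c.2}) we have $Q_1\le\frac12$, so $d_1=2(\theta_1-\theta_2)\ge1-2\eta-2x$. If $x>0$, then $K_2=1+6x$ and $K_1\le1-2x$. Thus $\theta_2^2d_2\ge2x$ in all cases, and
\[
D\triangleq\theta_1^2d_1+\theta_2^2d_2\ge\theta_1^2-2\eta\ge1-4\eta .
\]
Eqn.~\eqref{eqn:layers} gives $\pi=4(1-\eta)-D\le3$ and $S=4(1-\eta)-D/2\le\frac72$.

This $K$ agrees with $K_{\sf utl}$ for $Q\le C$. The same bounds therefore hold for $K_{\sf utl}$ under the hard limit $Q_i\le C_i$, so a one-sided derivative is not enough.

\end{document}
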